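\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Semantic Compression without the Replica Trick}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Semantic compression asks for a short message whose embedding lies close to that of a longer one. For Gaussian word embeddings, Can showed that the minimal distortion stays above a strictly positive annealed bound, and used the replica trick to obtain a replica symmetric phase diagram. We reach both results by short rigorous arguments. The distortion bound follows, with its full constant and with exponentially high probability, from a comparison of two Gaussian densities and a count of messages. The replica symmetric free energy comes out of a single interpolation, which proves that it bounds the true free energy from below at every temperature. Recent bounds of this kind for related models use probability cascades and the synchronization of overlaps. We need neither, because the decisive term is a sum of squares. At zero temperature, the phase boundary is the maximum of an explicit function of one variable.
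\end{abstract}

\maketitle

\section{Introduction}

A summary can keep the meaning of a text while changing most of its words. Can \cite{can} turned this observation into a spin glass. Each word is a random vector, a message means the sum of its words, and the best summary is the ground state of a quadratic Hamiltonian at fixed length.

That work reaches two conclusions of different standing. Its theorem is that compression always costs something: the minimal distortion is at least an explicit positive constant (Eq.~(28) of \cite{can}). The argument evaluates the annealed partition function by Laplace's method, selects a stable saddle, and tunes the temperature until the annealed entropy vanishes. The second conclusion is the replica symmetric (RS) free energy and its phase diagram. This is derived formally, by sending the number of replicas to zero, and \cite{can} points out that it cannot be exact everywhere.

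Both questions have close relatives. Counting low energy states directly goes back at least to Derrida \cite{derrida}, and Gamarnik and Zadik \cite{gz} did so at fixed overlap for binary regression. Gordon's comparison inequality \cite{gordon} bounds the ground state of the negative Hopfield model \cite{stojnic}. Thrampoulidis, Zadik and Polyanskiy \cite{tzp} noticed that, for binary least squares, the critical points of Gordon's bound solve the zero temperature RS equation.

Positive temperature is harder. Guerra's interpolation method \cite{guerra}, in the form Talagrand gave it for the perceptron \cite{talagrand}, leaves a product of two different overlaps, which has no evident sign. For bipartite spin glasses, Mourrat \cite{mourrat} overcame this by working where the free energy touches a test function and applying Panchenko's synchronization theorem \cite{panchenko}, which rests on ultrametricity. The free energy of the Ising perceptron has since been determined \cite{openai,chenmourrat}. Closest to our problem are the general bounds of \cite{ccgm}, proved with cascades and synchronization, and the RS bound for bounded Lipschitz potentials in Proposition~3.5 of \cite{ccm}, proved by a cascade comparison.

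In this paper, we prove the distortion bound of \cite{can} at full strength (Theorem~1), and replace its replica calculation by a proof of an inequality (Theorem~2). The first proof is the counting method of \cite{derrida,gz}. The second takes its interpolation from \cite{talagrand}, and chooses the external field adaptively, in the spirit of \cite{bm}, by the contact point device of \cite{mourrat}. The simplification is Eq.~(\ref{eq:key}), which obtains the missing sign from the two lowest Ghirlanda--Guerra identities \cite{gg}. For a single overlap this algebra is classical \cite{guerra96,chatterjee}. Here we apply it to two different overlaps.

\section{Mathematical Model}

We use the model and notation of \cite{can}.

{\bf Assumption 1:} The target $c\in\{0,1\}^N$ has $L$ ones, and a compression is any $\bar c\in\{0,1\}^N$ with $\bar L$ ones.

{\bf Assumption 2:} The embeddings are the columns of a $P\times N$ matrix $E$ with independent standard Gaussian entries.

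{\bf Assumption 3:} The ratios $\alpha=P/N>0$, $\ell=L/N$ and $\bar\ell=\bar L/N$ stay fixed as $N\to\infty$, with $0<\bar\ell<\ell<1$. We put $m=\ell-\bar\ell$.

With $\sigma=c-\bar c$, the Hamiltonian, free energy and minimal distortion are
\begin{align}
H=\frac{|E\sigma|^2}{2N},\qquad
f_\beta=-\frac{1}{\beta N}\,\E\log\sum_{\bar c}e^{-\beta H},\qquad
D_{min}=\frac1N\,\E\min_{\bar c}H .
\end{align}
By symmetry the last two do not depend on $c$. Since there are at most $2^N$ compressions,
\begin{align}
D_{min}-\beta^{-1}\log 2\le f_\beta\le D_{min}. \label{eq:sandwich}
\end{align}

We sort the compressions into {\it shells} by their overlap $r=c\cdot\bar c/N$ with the target. There are at most $\bar L+1\le N$ shells. Extrema over $r$ are always taken on the interval $[\max(0,\ell+\bar\ell-1),\bar\ell\,]$. On a shell,
\begin{align}
\sum_i\sigma_i=Nm,\qquad |\sigma|^2=Nq,\qquad q=q(r)=\ell+\bar\ell-2r\in[m,1]. \label{eq:shell}
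\end{align}
Let $h$ be the binary entropy. As $\binom nk\le e^{nh(k/n)}$, a shell has at most $e^{NS(r)}$ elements, where
\begin{align}
S(r)=\ell\,h\Big(\frac r\ell\Big)+(1-\ell)\,h\Big(\frac{\bar\ell-r}{1-\ell}\Big)\le\log2 .
\end{align}

\section{Bounds on the Minimal Distortion}

The large $N$ annealed free energy of \cite{can} is
\begin{align}
f^a_\beta=-\frac1\beta\max_r\Phi(r,\beta),\qquad \Phi(r,\beta)=S(r)-\frac\alpha2\log\big(1+\beta q(r)\big).
\end{align}
The bound there is stated at a {\it dominant saddle of zero entropy}. This is a pair $(r^*,\beta^*)$ at which $r^*$ maximizes $\Phi(\cdot,\beta^*)$ and $\Phi=\beta\,\partial_\beta\Phi$. We can write the constant without locating such a pair. The map $t\mapsto te^{1-t}$ increases from $0$ to $1$ on $[0,1]$, so we may define $t(r)\in(0,1]$ and $D_a$ by
\begin{align}
t(r)\,e^{1-t(r)}=e^{-2S(r)/\alpha},\qquad D_a=\min_r\frac\alpha2\,q(r)\,t(r). \label{eq:t}
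\end{align}

\medskip\noindent{\bf Theorem 1.} {\it For every $N$ and every $0<\theta<1$,
\begin{align}
\Prob\Big(\min_{\bar c}H\le\theta ND_a\Big)\le N\big(\theta e^{1-\theta}\big)^{P/2}. \label{eq:tail}
\end{align}
Consequently
\begin{align}
\liminf_{N\to\infty}D_{min}\ \ge\ D_a\ \ge\ \frac{\alpha m}{2e}\,4^{-1/\alpha}\ >\ 0 . \label{eq:positive}
\end{align}
Moreover $D_a\ge f^a_\beta$ for all $\beta>0$. At any dominant saddle of zero entropy, with $q^*=q(r^*)$,}
\begin{align}
D_a=\max_\beta f^a_\beta=\frac{\alpha q^*}{2(1+\beta^*q^*)} . \label{eq:can}
\end{align}

Equations (\ref{eq:positive}) and (\ref{eq:can}) together give Eq.~(28) of \cite{can}. The proof is in Appendix~\ref{app:count}.

\section{Replica Symmetric Mean Field Theory}

Let $z$ be a standard Gaussian variable with density $\phi$. For $0<\Delta\le q$, put $q_1=q-\Delta$ and
\begin{align}
A(r,\Delta)&=-\frac\alpha2\Big[\log(1+\beta\Delta)+\frac{\beta q_1}{1+\beta\Delta}\Big],\\
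\Psi(r,\gamma,X,Y)&=Yq-Xm+\ell\,\E\log\big(1+e^{\gamma z-Y+X}\big)+(1-\ell)\,\E\log\big(1+e^{\gamma z-Y-X}\big),\\
\mathcal H&=A+\Psi-\tfrac12\Delta\gamma^2 .
\end{align}
This is the RS functional $\mathcal H_0^*$ of Appendix~B of \cite{can}, whose variables are $q_0=q$, $Q=-\gamma^2$ and $Q_0=Y-\gamma^2/2$. The replica trick asks only for a stationary point. We specify an order of extremization:
\begin{align}
f^{RS}_\beta=-\frac1\beta\,\sup_r\ \inf_{0<\Delta\le q}\ \sup_{\gamma\ge0}\ \inf_{X,Y}\ \mathcal H . \label{eq:frs}
\end{align}

\medskip\noindent{\bf Theorem 2.} {\it For all $\alpha,\beta>0$ there is a constant $K$ such that, for every $N$,}
\begin{align}
f_\beta\ \ge\ f^{RS}_\beta-KN^{-1/8}.
\end{align}

The proof is in Appendix~\ref{app:interp}. The mean field equations of \cite{can} are the stationarity conditions of $\mathcal H$. Differentiating in $r$ and $\Delta$ gives $Y=\alpha\beta/[2(1+\beta\Delta)]$ and $\gamma=\beta\sqrt{\alpha q_1}/(1+\beta\Delta)$. Write $X=\beta\lambda/(1+\beta\Delta)$ and
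\begin{align}
p_\pm=\Big[1+\exp\Big(\frac{\alpha/2\pm\lambda-\sqrt{\alpha q_1}\,z}{\beta^{-1}+\Delta}\Big)\Big]^{-1}.
\end{align}
Differentiating in $Y$, $X$ and $\gamma>0$, with one integration by parts for the last, then gives
\begin{align}
q=\ell\,\E p_-+(1-\ell)\E p_+,\qquad m=\ell\,\E p_--(1-\ell)\E p_+,\qquad q_1=\ell\,\E p_-^2+(1-\ell)\E p_+^2 .
\end{align}
At $\beta^{-1}=0$ these are the equations of the paraphrastic phase, Eqs.~(36)--(40) of \cite{can}.

\subsection{Phase Diagram}

A compression with overlap $r$ deletes a fraction $x_-=(\ell-r)/\ell$ of the target and adds a fraction $x_+=(\bar\ell-r)/(1-\ell)$ of the remaining lexicon. Thus
\begin{align}
q=\ell x_-+(1-\ell)x_+,\qquad m=\ell x_--(1-\ell)x_+. \label{eq:x}
\end{align}
Define
\begin{align}
w(x)=\inf_a\big[ax+\E(z-a)_+\big],\qquad W=\ell\,w(x_-)+(1-\ell)\,w(x_+),\qquad G(r)=\sqrt{\alpha q}-W .
\end{align}
For $0<x<1$ the infimum is attained where $\Prob(z>a)=x$, and there $w(x)=\phi(a)$ and $w'(x)=a$. Also $w(0)=w(1)=0$.

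\medskip\noindent{\bf Corollary.} {\it We have}
\begin{align}
\liminf_{N\to\infty}D_{min}\ \ge\ D_{RS}\equiv\lim_{\beta\to\infty}f^{RS}_\beta=\frac12\min_r\big(G(r)_+\big)^2 . \label{eq:drs}
\end{align}

This is proved at the end of Appendix~\ref{app:interp}. To compare it with \cite{can}, let $\Prob(z>a_\pm)=x_\pm$. Then
\begin{align}
G'(r)=a_-+a_+-\sqrt{\alpha/q}.
\end{align}
This tends to $-\infty$ at the left end of the interval and to $+\infty$ at the right end, so $G$ is minimized at a critical point. The condition $G'=0$ says that $a_\pm=(\alpha/2\pm\lambda)/\sqrt{\alpha q}$ for some $\lambda$. With these values, (\ref{eq:x}) becomes Eqs.~(31)--(33) of \cite{can}. If $G>0$, then $\delta=W/G$ and $G^2/2=\alpha q/[2(1+\delta)^2]$ are its Eqs.~(35) and (34). We have recovered the equations of the unique compression phase.

By (\ref{eq:drs}), the RS distortion vanishes exactly when
\begin{align}
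\alpha\le\alpha_c(\ell,\bar\ell)=\max_r\frac{W^2}{q}.
\end{align}
At $\alpha=\alpha_c$ the minimizer satisfies $G=G'=0$, which is the implicit equation for the critical curve in \cite{can}. (That work also labels a point lossy if some other critical point has $G>0$, whereas (\ref{eq:drs}) selects the global minimum.)

Being an infimum of affine functions, $w$ is concave. Hence $W\le w(q)$, and
\begin{align}
\alpha_c\le\max_a\frac{\phi(a)^2}{\Prob(z>a)}\approx0.4049 .
\end{align}
Equality holds when some overlap has $x_-=x_+=\Prob(z>a)$ at the optimal $a$. This accounts for the maximal value reported in \cite{can}.

\subsection{Large Embedding Dimension}

As $\alpha\to\infty$, Eq.~(\ref{eq:t}) gives $t(r)\to1$ uniformly, so $D_a\sim\alpha m/2$. A fixed compression that only deletes words has $\E H/N=\alpha m/2$, so $D_{min}\le\alpha m/2$. The Hamming law $D\sim\alpha(\ell-\bar\ell)/2$ predicted in \cite{can} therefore holds for the true distortion.

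\section{Discussion}

{\it What has been simplified.} Theorem~1 uses no partition function, Laplace asymptotics or stability analysis. It also does not need the annealed entropy to pass continuously through zero. Like the original argument it is a first moment bound, and we claim no novelty for the method. The larger saving is in Theorem~2. Compared with \cite{can}, there is no continuation in the number of replicas, no matrix saddle point and no ansatz. Compared with the rigorous bounds for related models, there is no cascade, ultrametricity or synchronization. Those tools also yield bounds with broken replica symmetry, which we do not attempt.

{\it What is not claimed.} Theorem~2 cannot be improved to an equality. For $\alpha\le\alpha_c$ we have $f^{RS}_\beta\to0$ as $\beta\to\infty$, while Theorem~1 and (\ref{eq:sandwich}) keep $\liminf_N f_\beta$ away from zero. The phase diagram thus describes the RS functional, as it does in \cite{can}. We do not prove that the true Gibbs measure has a sharp transition to paraphrase, or that the extremum (\ref{eq:frs}) at finite $\beta$ is always attained at a stationary point.

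\smallskip
{\bf In summary}, the annealed and RS distortions are both rigorous lower bounds, $\liminf_N D_{min}\ge\max(D_a,D_{RS})>0$, and elementary Gaussian calculus suffices to prove them.

\appendix

\section{Counting Proof of Theorem 1}\label{app:count}

Let $g$ be a standard Gaussian vector in $\mathbb R^P$, and let $0<t\le1$. The ratio of the $\mathcal N(0,I)$ density to the $\mathcal N(0,tI)$ density at $v$ is $t^{P/2}e^{(1/t-1)|v|^2/2}$. Bounding this ratio on the ball $|v|^2\le tP$ gives
\begin{align}
\Prob\big(|g|^2\le tP\big)\le\big(te^{1-t}\big)^{P/2}.
\end{align}
For a compression with overlap $r$, the energy $H$ has the law of $q|g|^2/2$. With $t=t(r)$ we have $ND_a\le qtP/2$, so
\begin{align}
\Prob(H\le\theta ND_a)\le\big(\theta t\,e^{1-\theta t}\big)^{P/2}\le\big(te^{1-t}\big)^{P/2}\big(\theta e^{1-\theta}\big)^{P/2}=e^{-NS(r)}\big(\theta e^{1-\theta}\big)^{P/2}.
\end{align}
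The middle step is $(1-t)(1-\theta)\ge0$. Summing over at most $e^{NS(r)}$ compressions in each of at most $N$ shells proves (\ref{eq:tail}).

Since $H\ge0$, letting $N\to\infty$ and then $\theta\to1$ gives $\liminf D_{min}\ge D_a$. The bounds $q\ge m$ and $t\ge e^{-1-2S/\alpha}\ge e^{-1}4^{-1/\alpha}$ complete (\ref{eq:positive}).

It remains to compare constants. By (\ref{eq:t}) and $\log x\le x-1$,
\begin{align}
-\frac{\Phi(r,\beta)}\beta=\frac\alpha{2\beta}\Big[\log\big(t(1+\beta q)\big)+1-t\Big]\le\frac\alpha2\,qt,
\end{align}
with equality when $t=1/(1+\beta q)$. Minimizing over $r$ gives $f^a_\beta\le D_a$. The zero entropy condition $\Phi=\beta\,\partial_\beta\Phi$ says precisely that $1/(1+\beta q)$ solves the equation for $t$ in (\ref{eq:t}). At a dominant saddle of zero entropy we therefore have $f^a_{\beta^*}=\frac\alpha2q^*t(r^*)\ge D_a$, and (\ref{eq:can}) follows. \hfill$\square$

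\section{Interpolation Proof of Theorem 2}\label{app:interp}

Below, $K$ denotes constants that depend only on $\alpha$ and $\beta$. Besides Gaussian integration by parts, we use two textbook facts. The operator norm of $E$ satisfies $\E\|E\|^4\le KN^2$ \cite{vershynin}. A smooth function $V$ of a standard Gaussian vector satisfies the Poincar\'e inequality $\E|V-\E V|^4\le3(\pi/2)^4\,\E|\nabla V|^4$ \cite{pisier}.

\subsection{The interpolation}

Fix a shell $\Sigma$, viewed as a set of vectors $\sigma$, and fix $0<\Delta\le q$. Let $g\in\mathbb R^P$ and $\zeta\in\mathbb R^N$ be standard Gaussian vectors, independent of each other and of $E$. For $s\in[0,1]$ and $\gamma\in\mathbb R$, set
\begin{align}
y_\sigma&=\sqrt{s/N}\,E\sigma+\sqrt{(1-s)q_1}\,g,\qquad T_s=\beta^{-1}+(1-s)\Delta,\\
\hat F(s,\gamma)&=\frac1N\log\sum_{\sigma\in\Sigma}(\beta T_s)^{-P/2}\exp\Big(-\frac{|y_\sigma|^2}{2T_s}+\gamma\,\zeta\cdot\sigma\Big),\qquad F=\E\hat F .
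\end{align}
At one end, $\hat F(1,0)=N^{-1}\log\sum_\Sigma e^{-\beta H}$. At the other, for all $X$ and $Y$,
\begin{align}
F(0,\gamma)=A+\frac1N\,\E\log\sum_{\sigma\in\Sigma}e^{\gamma\zeta\cdot\sigma}\le A+\Psi . \label{eq:start}
\end{align}
For the inequality, multiply each term by $\exp[X(\sum_i\sigma_i-Nm)-Y(|\sigma|^2-Nq)]$, which equals $1$ by (\ref{eq:shell}). Then extend the sum to all $\bar c\in\{0,1\}^N$, where it factorizes over sites.

Let $\la\cdot\ra$ denote the average over independent samples $\sigma^1,\sigma^2,\dots$ from the Gibbs measure of $\hat F$. Define
\begin{align}
R_{jk}=\frac{\sigma^j\cdot\sigma^k}N,\qquad \bar R=\E\la R_{12}\ra,\qquad U=\frac{y_{\sigma^1}\cdot y_{\sigma^2}}N,\qquad B=\frac{(\|E\|+|g|)^2}N .
\end{align}
Then $|y_\sigma|^2\le NB$, so $|U|\le B$, and $\E B^2\le K$. Also $\la U\ra=|\la y_\sigma\ra|^2/N\ge0$. The gradient of $\hat F$ in $(E,g,\zeta)$ has squared norm at most $(2\beta^2B+\gamma^2)/N$, whence
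\begin{align}
\big(\E|\hat F-F|^4\big)^{1/4}\le K(1+|\gamma|)N^{-1/2}. \label{eq:conc}
\end{align}

In each coordinate, the covariance of $y_{\sigma^1}$ and $y_{\sigma^2}$ has $s$-derivative $R_{12}-q_1$, which equals $\Delta$ on the diagonal. Integration by parts in $\partial_sF$ produces the diagonal term $\frac{\Delta}{2N}\E\la|y_\sigma|^2/T_s^2-P/T_s\ra$, and the derivative through $T_s$ cancels it exactly. What remains, together with the $\gamma$-derivative, is
\begin{align}
\partial_sF=-\frac1{2T_s^2}\,\E\la(R_{12}-q_1)U\ra,\qquad \partial_\gamma F=\frac{\E\la\zeta\cdot\sigma\ra}N=\gamma(q-\bar R). \label{eq:deriv}
\end{align}
Both expressions are continuous up to $s=0$ and $s=1$. Note that $F$ is even in $\gamma$, and $|\partial_\gamma F|\le\E|\zeta|/\sqrt N\le1$.

\subsection{A sum of squares}

Let $\xi_j=\zeta\cdot\sigma^j/N-\partial_\gamma F$ be the centered field energy of sample $j$. Integrating by parts in $\zeta$, with two samples and then with three, gives
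\begin{align}
\E\la\xi_1U\ra=\gamma\,\E\la(R_{12}-2R_{13}+\bar R)U\ra,\qquad
\E\la\xi_3U\ra=\gamma\,\E\la(2R_{13}-3R_{34}+\bar R)U\ra .
\end{align}
For $\gamma\ne0$, subtract twice the first identity from the second:
\begin{align}
\E\la(R_{12}-\bar R)U\ra=3\,\E\la(R_{12}-2R_{13}+R_{34})U\ra+\frac1\gamma\,\E\la(\xi_3-2\xi_1)U\ra . \label{eq:key}
\end{align}
The first term on the right is nonnegative, because
\begin{align}
\la(R_{12}-2R_{13}+R_{34})U\ra=\frac1{N^2}\sum_{i,\mu}\Big(\la\sigma_iy^\mu_\sigma\ra-\la\sigma_i\ra\la y^\mu_\sigma\ra\Big)^2 . \label{eq:squares}
\end{align}
So $\partial_sF$ is nearly nonpositive wherever $\xi$ is small and $\bar R$ is not much below $q_1$. One choice of $\gamma$ secures both conditions.

\subsection{Choosing the field}

Put $\epsilon=N^{-1/8}$ and
\begin{align}
J(s,\gamma)=F(s,\gamma)-\frac\Delta2\gamma^2-\frac\epsilon2(\gamma-1)^2 .
\end{align}
This tends to $-\infty$ as $|\gamma|\to\infty$, uniformly in $s$. Fix $s$, and let $\gamma$ be any maximizer of $J(s,\cdot)$ on $\mathbb R$. It is not random, and $\gamma\ge0$ because $F$ is even. By (\ref{eq:deriv}), the condition $\partial_\gamma J=0$ reads $\gamma(\bar R-q_1+\epsilon)=\epsilon$. Since $\bar R\le1$, we obtain
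\begin{align}
\gamma\ge\epsilon/2,\qquad \bar R-q_1\ge-\epsilon . \label{eq:first}
\end{align}

Maximality also gives $F(\gamma\pm u)-F(\gamma)\mp u\,\partial_\gamma F\le(\Delta+\epsilon)u^2/2\le u^2$, where we suppress $s$. For $u>0$, Jensen's inequality then yields
\begin{align}
e^{Nu\la|\xi_1|\ra}\le\sum_\pm\la e^{\pm Nu\xi_1}\ra
=\sum_\pm e^{N[\hat F(\gamma\pm u)-\hat F(\gamma)\mp u\partial_\gamma F]}
\le2\exp\Big(Nu^2+N\sum_{j=-1}^1\big|(\hat F-F)(\gamma+ju)\big|\Big).
\end{align}
Take logarithms, set $u=\epsilon^2=N^{-1/4}$, and apply (\ref{eq:conc}):
\begin{align}
\big(\E\la|\xi_1|\ra^2\big)^{1/2}\le K(1+\gamma)\epsilon^2 . \label{eq:xi}
\end{align}
Now combine (\ref{eq:key}), (\ref{eq:squares}), (\ref{eq:first}) and (\ref{eq:xi}), using $0\le\la U\ra\le B$ and the Cauchy--Schwarz inequality:
\begin{align}
\E\la(R_{12}-q_1)U\ra\ge-\epsilon\,\E B-\frac3\gamma\,\E\big[B\la|\xi_1|\ra\big]\ge-K\epsilon .
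\end{align}
Since $T_s\ge1/\beta$, we have shown that $\partial_sJ=\partial_sF\le K_0\epsilon$ at every maximizer of $J(s,\cdot)$, for a constant $K_0(\alpha,\beta)>0$.

The function $J(s,\gamma)-2K_0\epsilon s$ attains its maximum on $[0,1]\times\mathbb R$. It cannot do so at $s>0$, since its left $s$-derivative there would be negative. Hence $J(1,0)-2K_0\epsilon\le\max_{\gamma\ge0}J(0,\gamma)$. By (\ref{eq:start}),
\begin{align}
\frac1N\,\E\log\sum_{\sigma\in\Sigma}e^{-\beta H}\le\sup_{\gamma\ge0}\inf_{X,Y}\mathcal H+K\epsilon .
\end{align}
The constant does not depend on $\Delta$ or on the shell, so we may take the infimum over $\Delta$.

Finally, the full partition function is at most $N$ times its largest shell contribution. By (\ref{eq:conc}), the expected maximum of $|\hat F(1,0)-F(1,0)|$ over the shells is at most $(N\cdot KN^{-2})^{1/4}$. Thus $-\beta f_\beta\le-\beta f^{RS}_\beta+K\epsilon$, which is Theorem~2. \hfill$\square$

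\medskip
The same proof covers two variants considered in \cite{can}. If the embeddings have a common mean $b$ of bounded norm, add $\sqrt N\,mb$ to every $y_\sigma$ and replace $|g|$ by $|g|+\sqrt N|b|$ in $B$. Then $A$ gains the term $-\beta m^2|b|^2/[2(1+\beta\Delta)]$, and $K$ also depends on $|b|$. If $\bar\ell=\ell$, the shell $q=0$ is the single point $\sigma=0$, and it is assigned the value $0$ in the supremum (\ref{eq:frs}).

\subsection{Zero temperature limit}

We now prove the Corollary. By (\ref{eq:x}),
\begin{align}
Yq-Xm=\ell x_-(Y-X)+(1-\ell)x_+(Y+X).
\end{align}
Use $v_+\le\log(1+e^v)\le v_++\log2$, and minimize separately over $Y-X$ and $Y+X$. This gives $0\le\inf_{X,Y}\Psi-\gamma W\le\log2$. The maximum of $\gamma W-\Delta\gamma^2/2$ is $W^2/(2\Delta)$. With $\delta=\beta\Delta\in(0,\beta q]$, it follows that
\begin{align}
-\frac1\beta\sup_{\gamma\ge0}\inf_{X,Y}\mathcal H=\frac{\alpha q}{2(1+\delta)}-\frac{W^2}{2\delta}+O\Big(\frac{\log\beta}\beta\Big)
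\end{align}
as $\beta\to\infty$, uniformly in $r$ and $\delta$. For $\delta\ge\beta q\ge\beta m$ both explicit terms are $O(1/\beta)$, so we may take the supremum over all $\delta>0$ with the same error.

If $G>0$, the supremum of the explicit terms is $G^2/2$, approached as $\delta\to W/G$. Otherwise it is $0$, approached as $\delta\to\infty$. Minimizing over $r$ gives the limit in (\ref{eq:drs}). The inequality in (\ref{eq:drs}) follows from Theorem~2 and (\ref{eq:sandwich}), letting first $N\to\infty$ and then $\beta\to\infty$. \hfill$\square$

\end{document}
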